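# OPTIMAL ORACLE INEQUALITIES FOR MULTIPLE CHANGE-POINT DETECTION IN DEPENDENT RANDOM OBJECTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sequences of networks, distributions and covariance matrices are often serially dependent, but the known oracle inequality for distance-profile change-point detection requires independence and has leading constant 3. We prove an oracle inequality with leading constant 1 for the same least squares loss, under an arbitrary bound on the $\beta$-mixing coefficients. It requires no stationarity, summability, moment or entropy condition. The penalty is an explicit function of the mixing bound. For every such bound and every number $K\ge2$ of changes, it equals the minimax risk up to absolute constants. With $N=n/K$, this risk is of order $N^{-1}\log N\log\log N$ under geometric mixing and $N^{-a/(1+a)}$ under mixing at rate $k^{-a}$. We also show that $\beta$-mixing cannot be replaced by strong mixing or $\rho$-mixing, even at an arbitrarily fast geometric rate.

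## 1 INTRODUCTION

Change-point analysis for observations in a metric space has to work from pairwise distances. Distance profiles (Dubey et al., 2024) describe a distribution by the masses it gives to balls. Dubey & Zheng (2026) used them in a scan statistic, and Anonymous (2026) used them in a penalized least squares procedure called DPDCP. Both analyses assume independence. Typical applications, such as daily contact networks or rolling correlation matrices, do not satisfy this assumption.

For independent data, penalized least squares segmentation is well understood. Lebarbier (2005) proved an oracle inequality for Gaussian observations, and Arlot et al. (2019) proved one with leading constant 2 for a fixed bounded kernel. The cost of $K$ changes is $K\log(en/K)/n$, which is the Gaussian minimax rate for $K\ge2$ (Gao et al., 2020).

Less is known under dependence. Lavielle & Moulines (2000) established consistency for scalar time series. Zhang et al. (2026) established consistency of wild binary segmentation for $\rho$-mixing random objects with a fixed number of changes. Jia & Diaz-Rodriguez (2026) gave an oracle inequality for a fixed kernel under $m$-dependence, working with an unnormalized penalty of order $\sqrt{mn\log n}$ per change. Related work includes model selection by coupling (Baraud et al., 2001), model selection with dependent Gaussian errors (Caron et al., 2020), and empirical process bounds under slow mixing (Deb & Mukherjee, 2024). These results do not determine the cost of an unknown segmentation as a function of the mixing rate.

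In this paper we determine that cost, up to absolute constants, for every $\beta$-mixing rate. We show that the distance-profile criterion attains it through an oracle inequality with leading constant 1 (Theorems 2 and 3). The criterion centers its balls at the observations themselves. Because of this, the inequality fails if dependence is measured by $\rho$-mixing or strong mixing instead (Theorem 4).

The closest result is Theorem 3 of Anonymous (2026), whose loss and risk we keep. From that paper we also take the idea of treating one anchor at a time and bounding the integral over radii by a supremum. Its proof conditions on the anchor and multiplies exponential moments over segments, and both steps use independence. We instead decouple the anchor in total variation, bound the noise on dyadic intervals, and combine all values of $K$ by a second coupling.

## 2 METHODOLOGY

### 2.1 DISTANCE-PROFILE-BASED LEAST-SQUARES CRITERION

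Let $X_1,\dots,X_n$, $n\ge2$, be Borel random elements of a separable metric space $(\Omega,d)$. For a deterministic anchor $w$ and radius $t$, put
$$Y_i(w,t)=\mathbb I\{d(w,X_i)\le t\},\qquad \mu_i^\star(w,t)=\mathbb P\{d(w,X_i)\le t\},\qquad \varepsilon_i=Y_i-\mu_i^\star .$$
Anchors and radii are weighted by
$$H(dw,dt)=\frac1n\sum_{m=1}^n\delta_{X_m}(dw)\,\nu_m(dt),\tag{1}$$
where each $\nu_m$ is a probability measure on $[0,\infty)$ that may depend measurably on the whole sample. The two schemes of Anonymous (2026) are special cases.

**(H1)** $\nu_m$ is the empirical distribution of $d(X_m,X_1),\dots,d(X_m,X_n)$.

**(H2)** $\nu_m$ is uniform between the smallest and the largest of the distances $d(X_i,X_j)$, $i<j$. If these coincide, we take it to be the point mass there.

A configuration $T$ is a subset of $\{1,\dots,n-1\}$. Its $|T|$ change points cut $\{1,\dots,n\}$ into a collection $\mathcal J(T)$ of $|T|+1$ segments. The loss is
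$$L_n(T)=\frac1n\sum_{J\in\mathcal J(T)}\sum_{i\in J}\int\Big(Y_i-\frac1{|J|}\sum_{j\in J}Y_j\Big)^2dH .$$
Given a nonempty collection $\mathcal P$ of configurations and a finite, possibly data-dependent penalty $\mathfrak p$, let $\widehat T$ be a measurable minimizer of $L_n+\mathfrak p$ over $\mathcal P$.

### 2.2 PENALTY AND IMPLEMENTATION

Let $1=\beta_0\ge\beta_1\ge\dots\ge\beta_n=0$ be a given sequence, which will bound the mixing coefficients. With the convention $1/\log(e/0)=0$, define
$$\sigma_q=\sum_{k=0}^{q-1}\frac1{\log(e/\beta_k)},\qquad \Psi(K)=\min_{1\le q\le n}\Big\{n\beta_q+K\sigma_q\log\Big(1+\frac n{K\sigma_q}\Big)\Big\}\tag{2}$$
for $K>0$, and set $\Psi(0)=0$. Note that $1\le\sigma_q\le q$. The function $z\mapsto z\log(1+n/z)$ is increasing and concave. Hence $\Psi$ is nondecreasing and concave, and therefore subadditive.

We propose to minimize $L_n(T)+A\Psi(|T|)/n$ over all configurations, where $A$ is a sufficiently large absolute constant. This penalty depends only on $|T|$ and can be tabulated in $\mathcal O(n^2)$ operations. Under (H1) or (H2), dynamic programming (Auger & Lawrence, 1989) therefore computes $\widehat T$ in $\mathcal O(n^3)$ operations, as for DPDCP.

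## 3 THEORETICAL ANALYSIS

All proofs are in Appendix A.1.

### 3.1 HILBERT SPACE FORMULATION AND DEPENDENCE

Let $\mathcal H=L^2(H)$, and let $\|\cdot\|$ be the norm of $\mathcal H^n$. Averaging over each segment of $T$ defines an orthogonal projection $\Pi_T$. Put
$$\widehat\mu_T=\Pi_TY,\qquad \mu_T^\star=\Pi_T\mu^\star,\qquad \mathcal R(u)=\frac1n\|u-\mu^\star\|^2 .$$
Then $nL_n(T)=\|Y-\widehat\mu_T\|^2$. The approximation error satisfies $\mathcal R(\mu_T^\star)\le\mathcal R(\widehat\mu_T)$.

For random elements $U,V$, let $\beta(U,V)=\sup_B|\mathbb P_{(U,V)}(B)-(\mathbb P_U\otimes\mathbb P_V)(B)|$.

**Assumption 1** *For all $1\le j<j+k\le n$, we have $\beta\big((X_i)_{i\le j},(X_i)_{i\ge j+k}\big)\le\beta_k$.*

**Remark 1** The marginal laws are arbitrary, and the sequence $(\beta_k)$ may depend on $n$. Every joint law satisfies Assumption 1 for some such sequence. Independence is the case $\beta_1=0$.

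### 3.2 THE ORDER OF THE PENALTY

For $z>0$, let $q(z)$ be the smallest integer $q\ge1$ with $n\beta_q\le zq$.

**Theorem 1** *For $1\le K\le n$, put $N=n/K$, $q=q(K)$, $x=\log(2eN/q)$ and $\Lambda=x\sigma_q$. Then $x\ge1$,*
$$q\le\Lambda\le qx\le2N,\qquad\text{and}\qquad \tfrac13K\Lambda\le\Psi(K)\le3K\Lambda .$$

**Remark 2** The cost of one change is thus a product of two factors. The factor $x$ is essentially the logarithm of the number of blocks of length $q$ per change. The factor $\sigma_q$ measures the dependence inside one block.

### 3.3 ORACLE INEQUALITY UNDER DEPENDENCE

For $y\ge0$, write $r_y=q(e^{-y})$.

**Theorem 2** *There is an absolute constant $C_\star$ with the following property. Suppose Assumption 1 holds, let $H$ have the form (1), and let $y>0$. There is an event of probability at least $1-e^{-y}$ on which the following statements hold for all collections $\mathcal P$ and all penalties satisfying*
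$$\mathfrak p(T)\ge\frac{6C_\star\Psi(|T|)}n,\qquad T\in\mathcal P.\tag{3}$$

*(a) If $\mathcal P$ is closed under unions and $\mathfrak p(T\cup T')\le\mathfrak p(T)+\mathfrak p(T')$ on $\mathcal P$, then*
$$\mathcal R(\widehat\mu_{\widehat T})\le\min_{T\in\mathcal P}\Big\{\mathcal R(\mu_T^\star)+\frac52\,\mathfrak p(T)\Big\}+\frac{3C_\star r_y(2+y)}n.\tag{4}$$

*(b) Without these two conditions,*
$$\mathcal R(\widehat\mu_{\widehat T})\le\min_{T\in\mathcal P}\big\{2\mathcal R(\mu_T^\star)+3\mathfrak p(T)\big\}+\frac{9C_\star r_y(2+y)}n.\tag{5}$$

*Both inequalities also hold with $y=0$ when expectations are taken on both sides. Moreover, $r_0\le3\Psi(1)$.*

**Remark 3** Part (a) covers the procedure of Section 2.2 whenever $A\ge6C_\star$. Part (b) allows constraints on segment lengths and on the number of changes. Under independence, $r_y=1$ and $\Psi(K)=K\log(1+n/K)$, which is of order $\log\binom{n-1}K+K$. We then recover the orders of the penalty and of the confidence term in Anonymous (2026, Theorem 3), with $3\mathcal R(\widehat\mu_T)$ replaced by $\mathcal R(\mu_T^\star)$ in (4).

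**Remark 4** In the independent setting of Anonymous (2026), the constants can be made explicit. Lemma 4 of that paper states that, with probability at least $1-e^{-y}$,
$$\|\Pi_{T\cup T'}\varepsilon\|^2\le\mathfrak c(T)+\mathfrak c(T')+\mathfrak ay\quad\text{for all }T,T'.$$
Here $\mathfrak a=5/8$ under (H1), $\mathfrak a=2$ under (H2) with distinct endpoints, and $\mathfrak c(T)$ is the positive combination of $|T|+1$ and $\log\binom{n-1}{|T|}$ given in its equation (8). Any such combination is subadditive, because every set of size $|T\cup T'|$ is a union of two sets of sizes $|T|$ and $|T'|$. Lemma 1 below then gives (4) for $\mathfrak p=6\mathfrak c/n$, with last term $3\mathfrak ay/n$.

### 3.4 OPTIMALITY FOR EVERY MIXING RATE

Let $\mathcal M(\beta,K)$ be the set of laws on $\Omega^n$ that satisfy Assumption 1 and whose marginal distribution changes at most $K$ times.

**Theorem 3** *There are absolute constants $c,C>0$ such that the following holds under (H1) and under (H2). For every separable metric space with at least two points, every sequence $(\beta_k)$ as in Section 2.2, and every $2\le K\le n-1$,*
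$$c\,\frac{\Psi(K)}n\le\inf_{\widetilde\mu}\sup_{\mathbb P\in\mathcal M(\beta,K)}\mathbb E\,\mathcal R(\widetilde\mu)\le C\,\frac{\Psi(K)}n,$$
*where the infimum is over all estimators. The procedure of Section 2.2 with $A=6C_\star$ attains the upper bound for all $K$ simultaneously.*

**Remark 5** The procedure adapts to $K$, but some knowledge of the dependence is unavoidable. Let $n=m^2$, and repeat each of $m$ independent fair bits $m$ times. The resulting sequence is $m$-dependent and has no change. Given the bits, it is deterministic, hence independent, and has fewer than $m$ changes. Both models have minimax risk $\mathcal O(n^{-1/2}\log n)$. However, the two targets differ by $1/2$ at every index. By (12) below, every estimator therefore has worst-case risk at least $1/32$ in one of the two models.

## 4 EXAMPLES

### 4.1 RATES FOR STANDARD MIXING BOUNDS

Table 1 evaluates Theorem 1 for common choices of $(\beta_k)$.

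*Table 1: Orders of magnitude for $N=n/K\ge16$. The implicit constants may depend on $\gamma$ and $a$.*

| $\beta_k$, $1\le k<n$ | $q(K)$ | $\sigma_{q(K)}$ | $\Psi(K)/n$ |
|---|---|---|---|
| $0$ | $1$ | $1$ | $N^{-1}\log N$ |
| $\mathbb I\{k<m\}$, $m\le N$ | $m$ | $m$ | $(m/N)\log(eN/m)$ |
| $\exp(-k^\gamma)$, $\gamma>1$ | $(\log N)^{1/\gamma}$ | $1$ | $N^{-1}\log N$ |
| $\exp(-ak)$, $a>0$ | $\log N$ | $\log\log N$ | $N^{-1}\log N\log\log N$ |
| $\exp(-k^\gamma)$, $0<\gamma<1$ | $(\log N)^{1/\gamma}$ | $(\log N)^{1/\gamma-1}$ | $N^{-1}(\log N)^{1/\gamma}$ |
| $(k+1)^{-a}$, $a>0$ | $N^{1/(1+a)}$ | $N^{1/(1+a)}/\log N$ | $N^{-a/(1+a)}$ |

By Theorem 3, no estimator keeps the rate for independent data uniformly over geometrically mixing sequences. In the last row the loss is polynomial even for $a>1$, where the covariances are summable. Multiplying the usual penalty by a long-run variance therefore does not give the correct order.

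### 4.2 A MARKOV CHAIN WITH SMALL MAXIMAL CORRELATIONS

Let $\rho(k)$ be the maximal correlation between square-integrable functions of the past and of the future at lag $k$. It dominates the strong mixing coefficient.

**Theorem 4** *Let $n\ge200$ and $0<\phi<1$, and let $\mathcal P$ contain all configurations. There are a finite metric space and a stationary reversible Markov chain on it with $\rho(k)=\phi^k$ such that, under (H1) and under (H2), with probability at least $1-1/n$,*
$$\mathcal R(\widehat\mu_\emptyset)\le\frac4{n^2}\qquad\text{and}\qquad\mathcal R(\widehat\mu_{\widehat T})\ge\frac1{20}.$$
*The second bound holds for every nonnegative penalty that is at most $1/200$ on configurations with $199$ change points.*

**Remark 6** For large $n$, the condition covers every nonnegative penalty that tends to zero at a fixed number of changes. Hence Theorem 2 is false with $\rho$-mixing or strong mixing coefficients in Assumption 1. In the example, each fixed ball sees weakly dependent data. The failure comes from centering the balls at the observations.

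## 5 CONCLUSION

Distance-profile segmentation satisfies an oracle inequality with leading constant 1 under every $\beta$-mixing rate. For two or more changes, the penalty $\Psi(K)/n$ is also the minimax risk up to absolute constants. Maximal correlations do not suffice for such a guarantee. Appendix A.2 lists the questions left open.

## A TECHNICAL APPENDICES

### A.1 PROOFS

We apply Assumption 1 to other finite sequences as well, setting $\beta_k=0$ for $k>n$. The assumption is preserved by coordinatewise measurable maps and by restriction to an interval. It is also preserved by concatenating independent blocks, since at most one block meets both the past and the future.

We use two published results.

*Coupling* (Berbee, 1979; Rio, 2017, Lemma 5.1). Let $V$ be a random vector, $U$ a random element, and $W$ a uniform variable independent of $(U,V)$. There is a measurable function $V^*$ of $(U,V,W)$ that has the law of $V$, is independent of $U$, and satisfies $\mathbb P(V^*\ne V)=\beta(U,V)$.

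*Concentration* (Boucheron et al., 2013, Theorem 6.7). Let $Z$ be a function of independent variables, and let $Z_j$ be its infimum over the $j$th argument. If $\sum_j(Z-Z_j)^2\le v$, then $\mathbb P(Z>\mathbb EZ+\sqrt{2vz})\le e^{-z}$ for all $z>0$.

#### A.1.1 Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Since $q\le\lceil N\rceil\le2N$, we have $x\ge1$. The inequality $\log(ez)\le z$ gives $qx\le2N$. Minimality of $q$, together with $\beta_0=1$, gives $\beta_k\ge q/(2N)$ for $k<q$. Hence $q/x\le\sigma_q\le q$, which proves the first chain of inequalities. Evaluating (2) at $q$ gives
$$\Psi(K)\le Kq+K\sigma_q\log(1+xe^{x-1}/2)\le Kq+2Kx\sigma_q\le3K\Lambda .$$

For the lower bound, take any $1\le q'\le n$ and put $m=\min(q,q')$. Monotonicity and $(1+z)^3\ge2ez$ give
$$\sigma_{q'}\log(1+N/\sigma_{q'})\ge\sigma_m\log(1+N/q)\ge x\sigma_m/3 .$$
This suffices if $q'\ge q$. If $q'<q$, put $v=2N\beta_{q'}/q\ge1$. Then $\log(e/\beta_{q'})=x-\log v\ge1$, so
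$$x(\sigma_q-\sigma_{q'})\le\frac{qx}{x-\log v}\le q(1+\log v)\le qv=2N\beta_{q'} .$$
In both cases the expression in (2) at $q'$ is at least $K\Lambda/3$. ∎

The next lemma is deterministic. It reduces Theorem 2 to a bound on the projected noise.

**Lemma 1** *Put $p=n\mathfrak p$. Let $T\in\mathcal P$ and $U=T\cup\widehat T$, and suppose that $\|\Pi_U\varepsilon\|^2\le\{p(T)+p(\widehat T)\}/6+z$. Write $L=n\mathcal R(\widehat\mu_{\widehat T})$ and $B=n\mathcal R(\mu_T^\star)$. Then $L\le2B+3p(T)+9z$. If also $U\in\mathcal P$ and $p(U)\le p(T)+p(\widehat T)$, then $L\le B+\frac52p(T)+3z$.*

**Proof.** Put $s=\|\Pi_U\varepsilon\|$. Minimality gives $\|Y-\widehat\mu_{\widehat T}\|^2+p(\widehat T)\le\|Y-\mu_T^\star\|^2+p(T)$. The vector $\widehat\mu_{\widehat T}-\mu_T^\star$ lies in the range of $\Pi_U$. Expanding the squares therefore gives
$$L\le B+p(T)-p(\widehat T)+2s(\sqrt L+\sqrt B)\le B+p(T)-p(\widehat T)+\frac{L+B}3+6s^2 .$$
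The bound on $s^2$ now yields the first claim.

For the second, put $a=\|(\Pi_U-\Pi_T)\mu^\star\|$ and $r=\|(\Pi_U-\Pi_{\widehat T})Y\|$. Comparing $\widehat T$ with $U$ gives $r^2\le p(U)-p(\widehat T)\le p(T)$. Comparing it with $T$ gives
$$r^2+p(\widehat T)\le\|(\Pi_U-\Pi_T)Y\|^2+p(T)\le2a^2+2s^2+p(T).$$
Inserting this bound on $p(\widehat T)$ into the hypothesis yields $2s^2\le p(T)+a^2-r^2/2+3z$. By orthogonality,
$$L=\|\mu^\star-\mu_U^\star\|^2+\|\mu_U^\star-\widehat\mu_{\widehat T}\|^2\le B-a^2+2s^2+2r^2\le B+p(T)+\tfrac32r^2+3z .$$
Since $r^2\le p(T)$, the claim follows. ∎

We next need a scalar exponential bound. For geometric mixing it is inequality (4.6) of Merlevède et al. (2009). We follow their method of removing central gaps and keep track of a general rate. Bryc & Dembo (1996) use a related subadditivity argument.

**Lemma 2** *Let $\zeta_1,\dots,\zeta_q$ be centered variables with $|\zeta_i|\le1$ that satisfy Assumption 1. There is an absolute constant $C_0$ such that $\mathbb E\exp(\theta\sum_i\zeta_i)\le\exp(C_0\theta^2q\sigma_q)$ for all real $\theta$.*

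**Proof.** Write $\sigma=\sigma_q$ and $S_I=\sum_{i\in I}\zeta_i$, and let $S$ be the full sum. In this proof we may set $\beta_k=0$ for $k\ge q$. Since $\sigma\ge(k+1)/\log(e/\beta_k)$ for $k<q$, we then have $\beta_k\le e^{1-k/\sigma}$ for all $k$.

Suppose $U\in[0,a]$ and $V\in[0,a']$ are functions of the past and of the future at lag $k$. Integrating over their level sets gives
$$|\operatorname{Cov}(U,V)|\le aa'\beta_k.\tag{6}$$
Since $\beta_k\le1/\log(e/\beta_k)$, it follows that $\mathbb ES_I^2\le8\sigma|I|$ for every interval $I$.

We first prove that
$$\log\mathbb Ee^{\theta S}\le5+86\,\theta^2q\sigma.\tag{7}$$
By symmetry, take $\theta>0$. If $\theta\sigma\ge1/8$, then (7) follows from $S\le q$. Otherwise put $m_0=1/(8\theta^2\sigma)$ and $z=2\theta m_0$.

*Short intervals.* Let $|I|\le m_0$. Cut $I$ into blocks of length $b=\lceil1/(2\theta)\rceil$, the last one possibly shorter. Each block $B$ has $|2\theta S_B|\le5/4$. Since $e^u\le1+u+u^2$ in this range, $\mathbb Ee^{2\theta S_B}\le\exp(32\theta^2\sigma|B|)$.

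Apply (6) successively to the odd blocks. There are at most $|I|/b\le z$ steps, and each adds an error of at most $\beta_be^z\le e^{1-z}$. The exponential moment of the odd blocks at $2\theta$ is therefore at most $e^4+ze^{1-z}\le e^4+1$. The same holds for the even blocks. By the Cauchy–Schwarz inequality, $\mathbb Ee^{\theta S_I}\le e^4+1$.

*Long intervals.* Let $L_j$ be the maximum of $\log(2\mathbb Ee^{\theta S_I})$ over intervals with $0\le|I|\le2^jm_0$. Then $L_0\le5$. Put
$$h_j=2^j\theta m_0\ge2^j,\qquad g_j=\#\{0\le k<q:\beta_k>e^{-h_j}\}\ge1 .$$
Given $|I|\le2^jm_0$, remove $\min(g_j,|I|)$ central indices. This leaves two possibly empty intervals $I',I''$ of length at most $|I|/2$. Since $\beta_{g_j}\le e^{-h_j}$, (6) gives
$$\mathbb Ee^{\theta S_I}\le e^{\theta g_j}\big(\mathbb Ee^{\theta S_{I'}}\,\mathbb Ee^{\theta S_{I''}}+1\big).$$
Both expectations on the right are at least one. Hence $L_j\le2L_{j-1}+\theta g_j$. Furthermore,
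$$\sum_{j\ge1}\frac{g_j}{h_j}\le\sum_{k<q}\frac2{\max\{2,\log(1/\beta_k)\}}\le3\sigma .$$
Thus $L_j/h_j\le L_0/h_0+3\theta\sigma\le43\theta\sigma$. Taking the smallest $j\ge0$ with $2^jm_0\ge q$ proves (7).

Finally, put $v=86q\sigma$. If $\theta^2v\ge1$, then (7) gives $\mathbb Ee^{\theta S}\le e^{6\theta^2v}$. If $\theta^2v<1$, the power series of the exponential and $\mathbb ES=0$ give
$$\mathbb Ee^{\theta S}\le1+\theta^2v\,\mathbb Ee^{|S|/\sqrt v}\le1+2e^6\theta^2v .\qquad∎$$

For bounded functions $f_1,\dots,f_n$ on $\mathbb R$, define a seminorm by
$$\|f\|_{[K]}^2=\max_{|T|\le K}\sum_{J\in\mathcal J(T)}\frac1{|J|}\sup_t\Big|\sum_{i\in J}f_i(t)\Big|^2 .$$
It is nondecreasing in $K$ and satisfies $\|f\|_{[K]}^2\le\sum_i\|f_i\|_\infty^2$.

In the next two lemmas, $\xi_1,\dots,\xi_n$ are real variables satisfying Assumption 1. Their residuals are $\eta_i(t)=\mathbb I\{\xi_i\le t\}-\mathbb P(\xi_i\le t)$. By right continuity, suprema over $t$ can be restricted to the rationals and are measurable.

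Fix $1\le q\le n$ and cut the indices into consecutive blocks of length $q$, the last one possibly shorter. Apply the coupling lemma successively to the odd blocks, with $U$ consisting of the earlier odd blocks and the earlier auxiliary variables. Put zeros in the even blocks, and call the resulting sequence $\xi^{(1)}$. Define $\xi^{(0)}$ in the same way with the parities exchanged.

Each $\xi^{(\pi)}$ has independent blocks and satisfies Assumption 1. Let $\eta^{(\pi)}$ denote its residuals. The function $\eta_i-\eta_i^{(0)}-\eta_i^{(1)}$ is bounded by one, and it vanishes unless the coupling fails on the block containing $i$. If $M$ counts the indices in failed blocks, then for all $K$,
$$\|\eta\|_{[K]}^2\le3\|\eta^{(0)}\|_{[K]}^2+3\|\eta^{(1)}\|_{[K]}^2+3M,\qquad\mathbb EM\le n\beta_q.\tag{8}$$

**Lemma 3** *There is an absolute constant $C_1\ge16$ such that $\mathbb E\|\eta\|_{[K]}^2\le C_1\Psi(K)$ for $1\le K\le n-1$.*

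**Proof.** Let $q$ attain the minimum in (2). If $K\sigma_q>n$, then $\|\eta\|_{[K]}^2\le n\le\Psi(K)/\log2$. So assume $K\sigma_q\le n$, and put
$$s=4C_0\sigma_q,\qquad\lambda=s\log\{1+n/(K\sigma_q)\}\ge s\log2 .$$
By (8), it suffices to bound $\mathbb E\|\eta\|_{[K]}^2$ by an absolute multiple of $K\lambda$ when the blocks of length $q$ are independent.

For an interval $I$ of length $L$, write $S_I(t)=\sum_{i\in I}\eta_i(t)$ and $Z(I)=\sup_tS_I(t)^2/L$. Apply Lemma 2 to the part of $I$ in each block and multiply the bounds. For deterministic $t$, each of the variables $V=S_I(t)/\sqrt L$ and $V=S_I(t-)/\sqrt L$ then satisfies $\mathbb P(V^2>z)\le2e^{-z/s}$.

If $L\le\lambda$, then $Z(I)\le\lambda$. If $L>\lambda$, put $r=\lceil\sqrt{L/\lambda}\rceil$ and
$$t_j=\inf\Big\{t:\sum_{i\in I}\mathbb P(\xi_i\le t)\ge jL/r\Big\},\qquad1\le j<r .$$
Monotonicity of the empirical and population distribution functions gives
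$$\sup_t|S_I(t)|\le L/r+\max_j\max\{|S_I(t_j)|,|S_I(t_j-)|\}.$$
Hence $Z(I)\le2\lambda+2\max V^2$, where the maximum is over at most $2\sqrt{L/\lambda}$ variables of the above type. Integrating their tails yields
$$\mathbb E(Z(I)-4\lambda)_+\le8s\sqrt{L/\lambda}\,e^{-\lambda/s}.$$

Let $\mathcal D$ be the family of dyadic intervals $\{j2^a+1,\dots,(j+1)2^a\}$ contained in $\{1,\dots,n\}$. At most $n/L$ of them have length $L$. Summing over the powers of two $L>\lambda$ gives
$$\sum_{I\in\mathcal D}\mathbb E(Z(I)-4\lambda)_+\le\frac{28ns}\lambda e^{-\lambda/s}\le\frac{28}{\log2}K\sigma_q .$$

Every interval $J$ is partitioned by its maximal dyadic subintervals, and at most two of these have any given length. The square roots of their lengths sum to at most $7\sqrt{|J|}$. Therefore $Z(J)\le49\max\{Z(I):I\in\mathcal D,\ I\subset J\}$. Disjoint segments contain different dyadic intervals, so
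$$\|\eta\|_{[K]}^2\le49\Big\{4\lambda(K+1)+\sum_{I\in\mathcal D}(Z(I)-4\lambda)_+\Big\}.$$
Taking expectations completes the proof. ∎

The block length in Lemma 3 depends on $K$. A second coupling, at one fixed block length, lets us control all $K$ together.

**Lemma 4** *Let $C_2=2C_1+4$. For every $1\le q\le n$ and $y\ge0$,*
$$\mathbb E\Big(\max_{0\le K<n}\big\{\|\eta\|_{[K]}^2-6C_2(\Psi(K)+q)\big\}-24qy\Big)_+\le24qe^{-y}+3n\beta_q .$$

**Proof.** Fix a parity $\pi$ in (8) and write $Z_K=\|\eta^{(\pi)}\|_{[K]}$. By Lemma 3, $(\mathbb EZ_K)^2\le C_1\Psi(K)$ for $K\ge1$.

For $K=0$, note that the variables $\xi_i^{(\pi)}$ in one residue class modulo $q$ are independent. For a class of size $m$, symmetrization bounds the expected supremum of the absolute residual sum by twice the expected maximal modulus of an $m$-step simple random walk. By Doob's inequality, this is at most $4\sqrt m$. Summing over the classes gives $(\mathbb EZ_0)^2\le16q$.

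By duality, $Z_K$ is the supremum of $\sum_ic_i\eta_i^{(\pi)}(t_i)$ over a deterministic family of pairs $(c,t)$ with $\sum_ic_i^2=1$. Consider pairs that approach the supremum. For such a pair, changing block $B$ lowers the sum by at most $\sum_{i\in B}|c_i|$, and $\sum_B(\sum_{i\in B}|c_i|)^2\le q$. The concentration inequality therefore applies with $v=q$, and
$$\mathbb P\{Z_K^2>2(\mathbb EZ_K)^2+4qz\}\le e^{-z}.$$

For each integer $j\ge1$, let $K_j$ be the largest integer $0\le K<n$ with $\Psi(K)\le jq$. Then $(\mathbb EZ_{K_j})^2\le C_1jq$. Use the last display at level $z+j$ and sum over $j$. With probability at least $1-e^{-z}$, we obtain $Z_{K_j}^2\le C_2jq+4qz$ for all $j$.

Given $K$, take $j=\lfloor\Psi(K)/q\rfloor+1$, so that $K\le K_j$. It follows that $W_\pi=\max_K\{Z_K^2-C_2(\Psi(K)+q)\}$ satisfies $\mathbb P(W_\pi>4qz)\le e^{-z}$. Hence $\mathbb E(W_\pi-4qy)_+\le4qe^{-y}$, and (8) gives the result. ∎

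We now return to the empirical anchors.

**Lemma 5** *There is an absolute constant $C_\star$ such that the following holds under Assumption 1. For each $y\ge0$ there is a random variable $\Gamma\ge0$ with $\mathbb E\Gamma\le r_ye^{-y}$ and*
$$\|\Pi_T\varepsilon\|^2\le C_\star\{\Psi(|T|)+r_y(1+y)+\Gamma\}\qquad\text{for all }T.$$

**Proof.** Put $r=r_y$ and fix an anchor index $m$. Let $U=(X_i)_{i\le m-r}$ and $V=(X_i)_{i\ge m+r}$, either of which may be empty. The triangle inequality for total variation gives
$$\beta\big(X_m,(U,V)\big)\le\beta\big(U,(X_m,V)\big)+\beta(X_m,V)+\beta(U,V)\le3\beta_r .$$

For deterministic $w$, let $\xi_i=d(w,X_i)$ if $|i-m|\ge r$, and let $\xi_i=0$ otherwise. Let $G_m(w,U,V)$ be the positive part in Lemma 4 for this sequence, with $q=r$. It takes values in $[0,n]$. It is jointly measurable, because $\Omega$ is separable and $\mu_i^\star$ is jointly measurable by Fubini's theorem. Replacing $X_m$ by an independent copy gives
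$$\mathbb EG_m(X_m,U,V)\le\sup_w\mathbb EG_m(w,U,V)+3n\beta_r\le24re^{-y}+6n\beta_r\le30re^{-y}.$$

Fewer than $2r$ indices were omitted. Restoring them by the triangle inequality gives, for every $K$,
$$\|\varepsilon(X_m,\cdot)\|_{[K]}^2\le12C_2(\Psi(K)+r)+48ry+2G_m(X_m,U,V)+4r .$$
Each $\nu_m$ has total mass one, so
$$\|\Pi_T\varepsilon\|^2=\frac1n\sum_m\sum_{J\in\mathcal J(T)}\frac1{|J|}\int\Big(\sum_{i\in J}\varepsilon_i(X_m,t)\Big)^2\nu_m(dt)\le\frac1n\sum_m\|\varepsilon(X_m,\cdot)\|_{[|T|]}^2 .$$
The claim follows with $\Gamma=(30n)^{-1}\sum_mG_m(X_m,U,V)$. ∎

**Proof of Theorem 2.** We have $\Psi(|T\cup\widehat T|)\le\Psi(|T|)+\Psi(|\widehat T|)$. By Lemma 5 and (3), the hypothesis of Lemma 1 therefore holds for every $T\in\mathcal P$, with $z=C_\star\{r_y(1+y)+\Gamma\}$.

By Markov's inequality, the event $\{\Gamma\le r_y\}$ has probability at least $1-e^{-y}$. It depends on neither $\mathcal P$ nor $\mathfrak p$. On this event, Lemma 1 gives (4) and (5). For $y=0$ we have $\mathbb Ez\le2C_\star r_0$, which gives the bounds in expectation. Finally, $r_0=q(1)\le3\Psi(1)$ by Theorem 1. ∎

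#### A.1.2 Proof of Theorem 3

Fix $K\ge2$, and let $N,q,x,\Lambda$ be as in Theorem 1. Call a law on $\{0,1\}^\ell$ *admissible* if it satisfies Assumption 1 and its coordinates have a common mean of at most $1/2$. Write $\mathbf 1$ for the word consisting of ones.

**Lemma 6** *There is an admissible law $P$ of length $\ell$ with $\Lambda/2306\le\ell\le2N$ and $P(\mathbf 1)\ge\ell/(8N)$.*

**Remark 7** Such a law has no change, but it produces a long run of ones often enough to imitate one. The main construction raises the probability of $\mathbf 1$ by adding signed measures that vanish when any one sub-block is deleted. It is a multiscale version of the classical parity construction of $R$ variables of which any $R-1$ are independent.

**Proof.** *Step 1: two elementary laws.* If $\ell\le qx$, then $\ell\le2N$ and $\ell/N\le2xe^{1-x}\le4e^{-x/2}$. For such lengths it is enough to have $P(\mathbf 1)\ge e^{-x/2}/2$. Independent fair bits achieve this with length $\ell_1=\lceil x/2\rceil\le x$.

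Next, repeat one Bernoulli variable with mean $q/(4N)$ exactly $\ell_2=q$ times. At every lag $k<q$, the mixing coefficient is at most $q/(2N)\le\beta_k$. This law is admissible and has $P(\mathbf 1)=\ell_2/(4N)$.

For integers $s\ge0$, put
$$u_s=\log(e/\beta_{2^{s+1}-1}),\qquad a_s=2^s/u_s,\qquad A_s=a_0+\dots+a_s .$$
Let $S$ be the largest $s$ with $2^{s+1}-1<q$ and $u_s\le x/256$. If there is none, interpret $A_S$ as zero. Grouping the lags in $\sigma_q$ into the ranges $2^{s+1}-1\le k\le2^{s+2}-2$ gives
$$\Lambda\le x+256q+2xA_S.\tag{9}$$
If $A_S=0$, the longer of the two elementary laws proves the lemma.

Otherwise we will construct an admissible law of length $2^J\ge xA_S/1024$ with $P(\mathbf 1)\ge e^{-x/2}$, and keep its first $\ell_3=\min(2^J,\lfloor qx\rfloor)$ coordinates. Then either $\ell_3=\lfloor qx\rfloor\ge\Lambda/2$, or (9) gives $\Lambda\le2\ell_1+256\ell_2+2048\ell_3$. In both cases the longest of the three laws proves the lemma.

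*Step 2: parameters.* Let $b$ be the largest $s\le S$ with $a_s\ge A_s/8$. It exists because $a_0=A_0$. By its definition,
$$A_s<\tfrac87A_{s-1}\qquad\text{for }b<s\le S.\tag{10}$$
Put $h_b=8u_b$ and $s(b)=b$. For $j>b$, define recursively
$$s(j)=\max\{s:\ b\le s\le\min(j-1,S),\ 8u_s\le h_{j-1}\},\qquad h_j=2h_{j-1}-g_j .$$
Here $g_j=h_{s(j)}/4$ if $s(j)>s(j-1)$, in which case we call level $j$ *active*, and $g_j=0$ otherwise. By induction, $s(j)$ is well defined and nondecreasing, $h_j\ge8$, and $\frac74h_{j-1}\le h_j\le2h_{j-1}$.

Put $\gamma_j=g_j+\log2$ at active levels and $\gamma_j=0$ otherwise. Different active levels have different values of $s(j)$. Hence
$$\sum_{b<i\le j}\gamma_i\le\frac38\sum_{s=b}^{s(j)}h_s\le\frac78h_{s(j)}\le h_{s(j)}-1.\tag{11}$$
Let $R_j=2^{j-s(j)}$. Iterating the recursion from level $s(j)$ and using (11) gives
$$h_j\ge R_j\Big(h_{s(j)}-\frac12\sum_{b<i\le j}g_i\Big)\ge4R_j .$$

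*Step 3: the length.* The ratio $\kappa_j=2^j/h_j$ is nondecreasing. We claim that $\kappa_j\ge A_{s(j)}/256$. This holds at $j=b$ because $\kappa_b=a_b/8$, and an inactive level changes neither side.

Let $j$ be active, so that $j\ge b+2$. Put $s=s(j)$ and $s'=s(j-1)+1\le s$. If $s'=j-1$, then $s=j-1$ and $\kappa_j=\frac87\kappa_{j-1}$, so the claim follows from (10). If $s'\le j-2$, the definition of $s(j-1)$ gives $8u_{s'}>h_{j-2}\ge h_j/4$. Then
$$\kappa_j-\kappa_{j-1}=\frac{\kappa_{j-1}g_j}{h_j}\ge\frac{\kappa_sh_s}{4h_j}\ge\frac{2^{s+1}}{256\,u_{s'}}\ge\frac{A_s-A_{s'-1}}{256},$$
which proves the claim.

Let $J$ be the last level with $h_J\le x/2$. Since $h_b\le x/32$, we have $J>b$. Also $h_J>x/4$ and $h_{J-1}>x/8\ge8u_S$. Thus $s(J)=\min(J-1,S)$.

If $J\le S$, then $u_J<h_J/64$, so $a_J>64\kappa_J\ge A_{J-1}/4$. This contradicts (10). Hence $s(J)=S$, and $2^J=\kappa_Jh_J\ge xA_S/1024$.

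*Step 4: the law.* Put $p_j=e^{-h_j}$, so that $p_j=p_{j-1}^2e^{g_j}$. Let $P_b$ be the law on words of length $2^b$ that gives mass $p_b$ to $\mathbf 1$ and the remaining mass to the zero word.

For $j>b$, put $s=s(j)$ and split a word of length $2^j$ into $R_j\ge2$ consecutive *chunks* of length $2^s$. Let $Q_s$ be $P_s$ conditioned on the complement of $\{\mathbf 1\}$. Define
$$P_j=P_{j-1}\otimes P_{j-1}+\Delta_j,\qquad\Delta_j=(p_j-p_{j-1}^2)(\delta_{\mathbf 1}-Q_s)^{\otimes R_j}.$$
The signed measure $\Delta_j$ is zero at inactive levels, and it vanishes when any chunk is summed out. Therefore $P_j$ has total mass one, every coordinate has mean $p_b\le1/2$, and $P_j(\mathbf 1)=p_j$.

To prove positivity, we show by induction that $P_j\ge\frac12P_{j-1}\otimes P_{j-1}$. Assume this for all levels below an active level $j$, and put $F_i=P_i/p_i$. Then $F_i(\mathbf 1)=1$, and for $b<i<j$,
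$$F_i(\omega',\omega'')\ge e^{-\gamma_i}F_{i-1}(\omega')F_{i-1}(\omega'').$$

The desired inequality is clear at $\mathbf 1$. Let $\omega=(\omega',\omega'')$ be any other word of length $2^j$, and let $\omega_1,\dots,\omega_z$ be its chunks that differ from $\mathbf 1$, where $z\ge1$. At each level between $s$ and $j$, at most $z$ dyadic sub-blocks of $\omega$ differ from $\mathbf 1$. In addition,
$$F_s(\omega_c)=\frac{1-p_s}{p_s}\,Q_s(\omega_c)\ge e^{h_s-1}Q_s(\omega_c).$$
Descending to level $s$ and using (11), we obtain
$$\begin{aligned}\tfrac12P_{j-1}(\omega')P_{j-1}(\omega'')&=p_je^{-\gamma_j}F_{j-1}(\omega')F_{j-1}(\omega'')\\&\ge p_j\exp\Big\{z\Big(h_s-1-\sum_{b<i\le j}\gamma_i\Big)\Big\}\prod_{c=1}^zQ_s(\omega_c)\\&\ge p_j\prod_{c=1}^zQ_s(\omega_c)\ge|\Delta_j(\omega)| .\end{aligned}$$
This completes the induction. Thus $P_J$ is a probability measure with $P_J(\mathbf 1)\ge e^{-x/2}$.

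*Step 5: the mixing coefficients.* Fix $k\ge1$, and let $m_j$ be the largest mixing coefficient of $P_j$ at lag $k$. We have $m_b\le2p_b\le e^{-h_b/2}$, and $m_b=0$ if $k\ge2^b$. The corresponding coefficient of $P_{j-1}\otimes P_{j-1}$ is at most $m_{j-1}$.

If $k\ge2^{s(j)+1}$, the $k-1$ coordinates between the past and the future contain a whole chunk. Then $\Delta_j$ does not affect the joint law of the past and the future, so $m_j\le m_{j-1}$.

In every case, $\Delta_j$ changes the law by at most $p_j2^{R_j}/2$ in total variation. It therefore changes a mixing coefficient by at most three times this amount. Since $R_j\le h_j/4$ and $h_j\ge8$, we get $m_j\le m_{j-1}+e^{-h_j/2}$.

Consequently, $m_J$ is at most the sum of $e^{-h_j/2}$ over the levels with $k\le2^{s(j)+1}-1$. At each such level, $h_j\ge8u_{s(j)}\ge8\log(e/\beta_k)$. Consecutive values of $h_j$ differ by at least $6$, so
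$$m_J\le2(\beta_k/e)^4\le\beta_k .$$
Hence $P_J$ is admissible. ∎

**Proof of Theorem 3.** For the upper bound, apply (4) in expectation to the true configuration. Its approximation error is zero, and $r_0\le3\Psi(K)$.

For the lower bound, restrict to laws supported on two points, labeled $0$ and $1$, at distance $\delta>0$. Put $\theta_i=\mathbb P(X_i=1)$. For $0\le t<\delta$, we have $\mu_i^\star(1,t)=\theta_i$ and $\mu_i^\star(0,t)=1-\theta_i$.

Under (H1), the $H$-mass of $\{t<\delta\}$ is $f^2+(1-f)^2\ge1/2$, where $f$ is the sample frequency of ones. Under (H2) this mass is one, because $n\ge3$ forces the smallest pairwise distance to be zero.

Given an estimator $\widetilde\mu$, consider the function equal to $\widetilde\mu_i(1,t)$ at anchor $1$ and to $1-\widetilde\mu_i(0,t)$ at anchor $0$. Let $\widetilde\theta_i$ be its mean under $H$ conditioned on $\{t<\delta\}$. Jensen's inequality gives
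$$\mathcal R(\widetilde\mu)\ge\frac1{2n}\sum_{i=1}^n(\widetilde\theta_i-\theta_i)^2.\tag{12}$$

Take $P$ and $\ell$ from Lemma 6, and let $\pi\le1/2$ be the common mean under $P$. Form $G=\lfloor K/2\rfloor\ge K/3$ groups, each consisting of $M=\lfloor2N/\ell\rfloor\ge N/\ell$ consecutive blocks of length $\ell$. They fit into the sample because $GM\ell\le n$. Also $P(\mathbf 1)\ge1/(8M)$.

Define a prior independently over the groups. In each group, select no block with probability $1/2$, and otherwise select one block uniformly. A selected block is deterministically equal to $\mathbf 1$. All other blocks are independent with law $P$, and any remaining coordinates are independent Bernoulli variables with mean $\pi$. Each resulting law has at most $2G\le K$ changes and belongs to $\mathcal M(\beta,K)$.

Fix a block $B$ and the selections in the other groups. Let $\mathbb P_0$ be the law when the group of $B$ has no selected block, and let $\mathbb P_B$ be the law when $B$ is selected. Then $\mathbb P_B$ is $\mathbb P_0$ conditioned on block $B$ being $\mathbf 1$. Hence $\mathbb P_0\ge\mathbb P_B/(8M)$. The Bayes risk on $B$ is therefore at least
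$$\frac12\mathbb E_0\sum_{i\in B}(\widetilde\theta_i-\pi)^2+\frac1{2M}\mathbb E_B\sum_{i\in B}(\widetilde\theta_i-1)^2\ge\frac1{16M}\cdot\frac{\ell(1-\pi)^2}2\ge\frac\ell{128M}.$$
Summing over the $GM$ blocks gives at least $K\ell/384$. The lower bound now follows from (12), Lemma 6 and $\Psi(K)\le3K\Lambda$. ∎

#### A.1.3 Proof of Theorem 4

Let $\Omega=\{-1,1\}^p$. Let the $p$ coordinates be independent stationary chains, each keeping its sign with probability $(1+\phi)/2$. The product chain is reversible with uniform stationary law. Products of $j$ distinct coordinates form an orthonormal eigenbasis with eigenvalues $\phi^j$. By the Markov property, $\rho(k)=\phi^k$.

Put $r=\lfloor n/4\rfloor$ and $z(v,v')=p^{-1}\langle v,v'\rangle$. Choose a compact neighborhood $\mathcal U\subset(0,1)$ of
$$\{\phi^k:\ 1\le k<n,\ \min(k,n-k)\le r\}$$
that contains none of the other powers $\phi^k$, $1\le k<n$. For $v\ne v'$, set $d(v,v')=1$ if $z(v,v')<0$ or $z(v,v')\in\mathcal U$, and set $d(v,v')=2$ otherwise. This is a metric, since all nonzero distances are $1$ or $2$.

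At every anchor, the population profile equals $2^{-p}$ for $0\le t<1$ and equals $1$ for $t\ge2$. For $1\le t<2$ it takes a value that does not depend on the anchor and tends to $1/2$ as $p\to\infty$. By the law of large numbers, $z(X_i,X_m)\to\phi^{|i-m|}$ in probability.

Choose $p$ so large that $2^{-p}\le1/n$, the profile on $[1,2)$ is within $1/n$ of $1/2$, and the following event has probability at least $1-1/n$: for all $i\ne m$,
$$d(X_i,X_m)=\begin{cases}1,&\min(|i-m|,n-|i-m|)\le r,\\2,&\text{otherwise.}\end{cases}$$
We work on this event.

At each observed anchor, the pooled empirical profile equals $1/n$ on $[0,1)$ and $(2r+1)/n$ on $[1,2)$. The latter value is within $1/n$ of $1/2$. Hence $\mathcal R(\widehat\mu_\emptyset)\le4/n^2$.

The radii in $[1,2)$ have mass $2r/n$ under (H1) and mass one under (H2). Since $n\ge200$,
$$\mathcal R(Y)\ge\frac{2r}n\Big(\frac12-\frac1n\Big)^2\ge0.12 .$$

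Let $T$ have $200$ segments, each of length at most $n/100$. For every observed anchor and every radius, the binary sequence $i\mapsto Y_i(X_m,t)$ switches value at most twice. It is therefore nonconstant on at most two segments, and each of these has residual sum of squares at most $n/400$. Thus $L_n(T)\le1/200$.

By minimality and nonnegativity of the penalty, $L_n(\widehat T)\le L_n(T)+\mathfrak p(T)\le1/100$. The triangle inequality gives
$$\sqrt{\mathcal R(\widehat\mu_{\widehat T})}\ge\sqrt{\mathcal R(Y)}-\sqrt{L_n(\widehat T)}\ge\sqrt{0.12}-0.1>\sqrt{1/20}.\qquad∎$$

### A.2 LIMITATIONS AND FUTURE WORK

The constant $C_\star$ produced by the proof is too large for direct numerical use. Theorem 2 permits a data-dependent multiplier of $\Psi$, but we do not prove that the slope heuristic finds one satisfying (3).

The optimality statement concerns the expected risk for $K\ge2$. We do not claim that the confidence term $r_y(2+y)$ is optimal for every mixing rate, or that the bound is optimal for $K\le1$. The laws in the lower bound have constant marginals between changes but need not be strictly stationary there. Whether strict stationarity can lower the minimax risk is left open.
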